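\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\I}{\mathbf I}

\begin{document}
\title{Deciding whether findings have replicated when the primary study is dependent: sharp bounds for the $r$-value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $r$-value procedure of Heller, Bogomolov and Benjamini controls the false discovery rate (FDR) of replicability claims if the primary study $p$-values are independent, and otherwise after a harmonic correction. We find its exact worst-case FDR under positive regression dependence in the primary study. With the default parameters and nominal level $0.05$, it is $0.133$. The upper bound holds for every selection rule, and gives an optimal correction that is free of the number of features. We also strengthen all three parts of the original theorem, and show that no correction is needed if few features have signal in the follow-up study alone.
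\end{abstract}

{\em Tests in a genome-wide scan are correlated, and the features sent to follow-up are often picked by informal rules. Positive correlation is usually considered harmless for the FDR. In replicability analysis it can do harm, because stronger evidence in the first study may crowd the follow-up study and reduce the number of claims. We compute how much harm is possible and how to protect against it.}
\vspace{0.5cm}

A primary study tests $m$ features, and some of them are tested again in a follow-up study. A finding is replicated if its null hypothesis is false in both. Building on \cite{BH13}, Heller, Bogomolov and Benjamini \cite{HBB} attach to each followed-up feature an $r$-value, the smallest FDR level at which it can be claimed as replicated. Their main theorem gives FDR control when the selection rule is stable, the follow-up $p$-values are positively dependent (property PRDS), and the primary $p$-values are independent. For dependent primary $p$-values they divide the primary thresholds by $H_m=\sum_{i\le m}1/i$, or by a shorter harmonic sum if selection uses a cut-off. They conjecture that these corrections are unnecessary in genome-wide association studies (GWAS), and leave positive dependence in the primary study for future work.

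Later extensions, to two-sided hypotheses \cite{HBBS} and to symmetric designs \cite{BH18}, also require either independence or a harmonic correction; see \cite{BH23} for a survey of the area. As far as we know, the positively dependent case has remained open. We settle it here.

{\bf Why positive dependence is not enough.} The Benjamini--Hochberg (BH) procedure \cite{BH95} is valid under PRDS because lowering $p$-values cannot lower its number of rejections \cite{BY,BR}. The replicability procedure lacks this property. Smaller primary $p$-values bring more features into the follow-up study, and this tightens the follow-up thresholds. We show that a PRDS model can use this effect to make the number of claims follow the null $p$-values in the least favorable way.

{\bf Relation to the FDR-linking theorem.} The closest earlier work is that of Su \cite{Su}, which develops an argument from \cite{DSZ}. For a single study with positively dependent nulls, it bounds the FDR of any self-consistent procedure at level $\alpha$ by $\alpha+\alpha\log(1/\alpha)$. Our upper bound combines Su's pathwise inequality with the conditioning argument of \cite{BH13}. Su also shows that his bound is tight for BH as $\alpha\to0$, using non-null $p$-values that necessarily violate PRDS. Our main new step is a construction that stays within PRDS, attains the two-study bound at every level, and applies to every procedure that makes at least the same claims.

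\section{Assessing replicability from a dependent primary study}

Let $\cR_1$ be the selected set and $R_1$ its size, and let $p_{1j},p_{2j}$ be the primary and follow-up $p$-values of feature $j$. Fix $a>0$ and $b\in(0,1)$. For $r=0,\dots,R_1$, let $N(r)$ count the features $j\in\cR_1$ with
\begin{equation}\label{thr}
p_{1j}\le \frac{ra}{m}\qquad\text{and}\qquad p_{2j}\le\frac{rb}{R_1}.
\end{equation}
Let $R$ be the largest $r$ with $N(r)\ge r$. Since $N$ is nondecreasing, $N(R)=R$. The procedure $\cR(a,b)$ claims these $R$ features, and claims nothing if $R_1=0$.

The method of \cite{HBB} has two parameters: a lower bound $l_{00}\in[0,1)$ on the fraction of features that are null in both studies, and a weight $c_2\in(0,1)$. At level $q$ it is $\cR(a,b)$ with
\begin{equation}\label{orig}
a=\frac{(1-c_2)q}{1-l_{00}+l_{00}c_2q},\qquad b=c_2q .
\end{equation}
We call the case $q=0.05$, $l_{00}=0.8$, $c_2=0.5$ the {\em default procedure}. It has $a=5/44$ and $b=1/40$.

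\subsection{Computation of $r$-values under dependence}\label{comp}
\begin{enumerate}
\item Choose a correction factor $L(x)$, $x\in(0,1)$, according to the primary study:
\begin{enumerate}
\item For independent $p$-values and stable selection, $L(x)=1$.
\item For PRDS $p$-values and any selection, $L(x)$ is the root in $(1,\infty)$ of
$$L-\log L=1+\log\frac{1-c_2x}{(1-c_2)x}.$$
\item For any dependence and any selection of at most $k$ features, with $k$ fixed in advance, $L(x)=H_k$.
\end{enumerate}
\item Set $a(x)=(1-c_2)x/\{(1-l_{00})L(x)\}$ and $b(x)=c_2x$.
\item The $r$-value of $j\in\cR_1$ is the infimum of the $x$ for which $j\in\cR(a(x),b(x))$, or 1 if there is no such $x$.
\end{enumerate}
The functions $a(x),b(x)$ are continuous and increasing, and the inequalities in (\ref{thr}) are weak. Hence the features with $r$-value at most $q$ are exactly those in $\cR(a(q),b(q))$. For $c_2=0.5$, case (b) gives $L(0.05)=6.54$ for every $m$. For comparison, $H_m=14.39$ at $m=10^6$.

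\subsection{Results}
The following statements about the default procedure are consequences of Section \ref{theory}. They keep the assumption of \cite{HBB} on the follow-up study. Let $f_{01}$ be the fraction of features with signal in the follow-up study only.

The procedure can fail under PRDS. Its worst-case FDR is $0.133$ with selection by a fixed cut-off, and at least $0.130$ with the BH selection rule recommended in \cite{HBB}. The FDR can exceed $0.062$ when only ten features are followed up. It can exceed $0.057$ when the primary tests are one-sided Gaussian tests with nonnegative correlations.

The procedure is nevertheless valid at level $0.05$, for every selection rule, when $f_{01}$ is small:
\begin{center}
\begin{tabular}{ll}
\hline
Primary study & Sufficient condition\\ \hline
PRDS, any $m$ & $f_{01}\le0.0336$\\
Two-sided Gaussian tests, any correlations, any $m$ & $f_{01}\le0.0123$\\
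Arbitrary dependence, $m\le10^6$ & $f_{01}\le0.0152$\\ \hline
\end{tabular}
\end{center}
The first limit is sharp up to rounding. The GWAS simulation in \cite{HBB} has $f_{01}<0.001$, so the conjecture on dependence in the primary study holds at that level of sparsity.

For a data example, take the Crohn's disease study \cite{Barrett}, with $m=635547$, $R_1=126$ and the $p$-values in Table S2 of \cite{HBB}. At the default parameters, \cite{HBB} report 52 claims assuming independence, and 34 with the correction $H_m$. Cases (a) and (b) above give 54 and 37.

\section{Derivation and properties}\label{theory}
Partition the features into $I_{00},I_{01},I_{10},I_{11}$. The first digit is 1 if the feature is non-null in the primary study, and the second is 1 if it is non-null in the follow-up study. Put $f_{uv}=|I_{uv}|/m$, and let $R_{uv}$ be the number of claims in $I_{uv}$. The FDR is the expectation of the false discovery proportion
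$$\mathrm{FDP}=\frac{R_{00}+R_{01}+R_{10}}{\max(R,1)}.$$
Null $p$-values are assumed valid: $\Pr(P\le u)\le u$. A vector $P$ is PRDS on a set $I$ if $\Pr(P\in D\mid P_j\le u)$ is nondecreasing in $u$ for all $j\in I$ and all increasing sets $D$. This is implied by the definition in \cite{BY}. A selection rule based on the primary $p$-values is {\em stable} if $\cR_1$ is unaffected by any change of one selected $p$-value that leaves its feature selected.

\medskip
{\noindent\bf Definition.} {\sl The follow-up study is {\em regular} if, conditionally on the primary data (which determine $\cR_1$), its null $p$-values are valid and $(P_{2j})_{j\in\cR_1}$ is PRDS on $\cR_1\cap(I_{00}\cup I_{10})$.}
\medskip

The assumptions of \cite{HBB} imply regularity. Whenever we assume independence between the studies, we regard $P_{2j}$ as defined for all $j$ and observed for $j\in\cR_1$. Define
\begin{equation}\label{psi}
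\Psi(\alpha,b)=b+\int_0^{1-b}\min(1,\alpha/c)\,dc .
\end{equation}
For $0<\alpha\le1-b$ this is
$$\Psi(\alpha,b)=b+\alpha+\alpha\log\frac{1-b}{\alpha}.$$
Finally, let $W=\min_i|I_{01}|P_{(i)}/i$ be the Simes $p$-value of $I_{01}$, where the $P_{(i)}$ are the ordered primary $p$-values in $I_{01}$.

\begin{theorem}\label{upper}
Let the follow-up study be regular, and put $\alpha=f_{01}a$. The FDR of $\cR(a,b)$ is at most:
\begin{enumerate}
\item $b+\alpha$, if the selection rule is stable and each $P_{1j}$, $j\in I_{01}$, is independent of the collection of all other $p$-values of both studies.
\item $\Psi(\alpha,b)$, for any selection rule, if $(P_{1j})_{j\in I_{01}}$ is PRDS on $I_{01}$. More generally, the bound is $\Psi(C\alpha,b)$ if $\Pr(W\le x)\le Cx$ for all $x>0$.
\item $b+\alpha H_\kappa$ with $\kappa=\min(k,\lceil tm/a\rceil)$, for any dependence in the primary study and any rule that selects at most $k$ features, all with $p_{1j}\le t$. Here $k\le m$ and $t\in(0,1]$ are constants.
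\end{enumerate}
In particular, if $l_{00}\le f_{00}$, claiming the features whose $r$-values from Section \ref{comp} are at most $q$ controls the FDR at level $q$.
\end{theorem}

Proofs are in the Supporting Information. Theorem \ref{upper} contains the three parts of the theorem in \cite{HBB}. Item 1 removes the term $l_{00}c_2q$ from (\ref{orig}), and allows any dependence among the primary $p$-values outside $I_{01}$. Item 3 makes the same gain in both of their corrections, since $H_\kappa\le\min(H_m,1+H_{\lceil tm/a\rceil-1})$, and it does not need stability. Item 2 has no counterpart there.

For two-sided $p$-values of a centered Gaussian vector with unit variances and any correlations, Wei \cite[Corollary 3.2]{Wei} proves that the Simes $p$-value satisfies $\Pr(W\le x)\le ex$. So item 2 applies to such tests with $C=e$. The root of $\Psi(\alpha,0.025)=0.05$ is $\alpha=0.00382\ldots$, which gives the first two rows of the table above. Item 3 gives the third.

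The next theorem shows that items 1 and 2 are exact. It also shows that adding claims, by any method, cannot lower the worst case.

\begin{theorem}\label{lower}
Fix $l_{00},a,b$ with $\alpha_0=(1-l_{00})a<1-b$. Consider all $m$ and all models in which $f_{00}\ge l_{00}$, null $p$-values are uniform, and the follow-up $p$-values are mutually independent and independent of the primary study. Let $\cA$ be any possibly randomized function of the observed $p$-values such that $\cR(a,b)\subseteq\cA\subseteq\cR_1$. The supremum of the FDR of $\cA$ is at least:
\begin{enumerate}
\item $b+\alpha_0$, over independent primary $p$-values and rules $\cR_1=\{j:p_{1j}\le t\}$ with $t$ constant.
\item $\Psi(\alpha_0,b)$, over the same rules and primary $p$-value vectors that are PRDS on $I_{00}\cup I_{01}$.
\item $\Psi(\alpha_0,(1-a)b)$, over the same PRDS vectors, if $a<1$ and $\cR_1$ is selected by BH at level $a$.
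\end{enumerate}
For $\cA=\cR(a,b)$, equality holds in items 1 and 2.
\end{theorem}

Thus, for given $b$ and $l_{00}$, the values of $a$ in cases (a) and (b) of Section \ref{comp} are the largest that are valid for all $m$.

A small example shows the mechanism. Select the $k$ smallest primary $p$-values, breaking ties in favor of $I_{01}$. Let the primary $p$-values in $I_{01}$ be independent uniforms with minimum $U$, and let those in $I_{00}$ all equal one further independent uniform. Let $I_{11}$ have $k-1$ features, with primary $p$-values $a/m,\dots,(k-1)a/m$. Let $I_{10}$ have $k-1$ features, with primary $p$-value $U$. Non-null follow-up $p$-values are zero, and null ones are independent uniforms. Every primary $p$-value is a nondecreasing function of independent uniforms, and every null one is one of these uniforms, so the model is PRDS.

Suppose $r-1<mU/a<r\le k$ and the $p$-value of $I_{00}$ exceeds $ka/m$. Then the copies of $U$ push all but $r-1$ features of $I_{11}$ out of the follow-up study, while $N(r)\ge r$. Hence $\mathrm{FDP}\ge1/r$. As $m\to\infty$ with $f_{01}\to1-l_{00}$,
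$$\liminf\mathrm{FDR}\ge\sum_{r=1}^k\frac{e^{-\alpha_0(r-1)}-e^{-\alpha_0r}}{r}.$$
For the default procedure and $k=10$, the sum exceeds $0.062$. It is asymptotic to $\alpha_0H_k$ as $\alpha_0\to0$, so the factor $H_k$ in item 3 of Theorem \ref{upper} cannot be lowered, even under PRDS. Here the selection rule does the work of the adversary of \cite{Su}, who observes the smallest null $p$-value.

The failure also occurs for the standard Gaussian example of PRDS.

\begin{proposition}\label{gauss}
There is a model with $f_{00}\ge0.8$, selection by a fixed cut-off and independent follow-up $p$-values, in which the primary tests are one-sided Gaussian tests with nonnegative correlations and the default procedure has FDR above $0.057$.
\end{proposition}

\section{Variations}
The worst cases above need a number of claims that varies widely relative to the size of the follow-up study. Two variations exploit this to pay less than $L(q)$.

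\subsection{Using the replication rate}
Fix a probability measure $\nu$ on $(0,1]$, and let $g(y)=\int_{(0,y]}x\,\nu(dx)$. This is a shape function in the sense of \cite{BR}. There it is applied to the number of rejections. We apply it to the replication rate $r/R_1$, whose denominator is random.

\begin{theorem}\label{rate}
Let the follow-up study be regular and the vector of primary $p$-values be PRDS on $I_{01}$. Suppose that the size $R_1$ is a nonincreasing function of this vector. If $ra/m$ in (\ref{thr}) is replaced by $R_1\,g(r/R_1)\,a/m$, then the FDR is at most $b+f_{01}a$.
\end{theorem}

The condition on $R_1$ covers cut-offs, BH, and every rule that selects a fixed number of features. For $K\ge1$, take $\nu$ proportional to a unit mass at $1/K$ plus the density $1/x$ on $(1/K,1]$. Then
\begin{equation}\label{gK}
g(y)=\frac{y\,\I(y\ge1/K)}{1+\log K}.
\end{equation}
So an investigator who agrees in advance to make either no claims or at least $R_1/K$ claims may use the correction $1+\log K$, whatever $m$, $R_1$ and $q$. In the Crohn's disease example, treating the genomic regions used for selection as fixed in advance, $K=10$ gives 40 claims and $K=3$ gives 46.

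\subsection{Checking whether selection has cost any claims}
Let $\mathcal S$ be a fixed family of sets that always contains $\cR_1$. Let $R^*$ be the largest number of claims that $\cR(a,b)$ would make if the selected set ranged over $\mathcal S$. Setting the unobserved follow-up $p$-values to zero in this calculation gives an observable bound $\bar R\ge R^*$.

\begin{theorem}\label{check}
Let the follow-up study be regular and independent of the primary study, and let the vector of primary $p$-values be PRDS on $I_{01}$. Fix $K\ge1$. Report $\cR(a,b)$ if $\bar R\le KR$, and nothing otherwise. Then the FDR is at most $b+f_{01}a(1+\log K)$.
\end{theorem}

With $K=1$ there is no correction. For instance, follow up the $k$ smallest primary $p$-values, and let $\mathcal S$ consist of all sets of size $k$. By (\ref{thr}), any claim under any selection is rejected by BH at level $a$ in the primary study. If BH makes at most $k$ rejections, all of them are followed up, so $\bar R=R$ and the uncorrected claims are reported.

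\section{Assessing replicability in the symmetric design}
In \cite{BH18}, two independent studies each select a set, $S_1$ and $S_2$. The non-adaptive FDR procedure there claims features of $S_1\cap S_2$ as in (\ref{thr}), with thresholds $rq_1/|S_2|$ and $rq_2/|S_1|$ and nominal level $q_1+q_2$. If the second study selects everything, this is $\cR(q_1,q_2)$. By Theorem \ref{lower} with $l_{00}=0$, its worst-case FDR under PRDS is at least $\Psi(q_1,q_2)$, which exceeds $0.141$ for $q_1=q_2=0.025$.

In the other direction, suppose that the null $p$-values within each study are PRDS. Condition on study two, and apply Su's inequality (\ref{link}) below within the family $S_2$. The claims that are null in study one then contribute at most $\Psi(q_1,0)$ to the FDR. By symmetry, the FDR is at most $\Psi(q_1,0)+\Psi(q_2,0)$ for any selection rules.

\section{Discussion}
When the follow-up study is regular, our upper bounds involve the primary study only through the features in $I_{01}$. Under positive dependence their worst-case contribution grows from $\alpha$ to $\alpha\{1+\log((1-b)/\alpha)\}$, and unrestricted selection adds nothing to this. If these features are rare, the original thresholds have enough slack to absorb the increase.

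Some questions remain. The extremal models of Theorem \ref{lower} need very large $m$, and smaller corrections can be valid for fixed sizes. For example, at the default parameters $H_k<L(0.05)$ for $k\le388$. We have not found the exact worst case for Gaussian primary statistics. Regularity of the follow-up study is also a real assumption, since correlated two-sided Gaussian tests need not be PRDS \cite{Dob,Lei}.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supporting Information}

\section{Proof of Theorem \ref{upper}}
We use the following inequality \cite[Lemma 3.2]{BR}. If $P$ is PRDS on $\{j\}$, $P_j$ is valid, and $\rho\ge0$ is a nonincreasing function of $P$, then
\begin{equation}\label{su}
E\left[\frac{\I(P_j\le c\rho)}{\rho};\ \rho>0\right]\le c\qquad\text{for all }c>0.
\end{equation}

Let $\cF$ denote the primary data. Write $\mathrm{FDP}=Q_1+Q_2$, where
$$Q_1=\frac{R_{01}}{\max(R,1)},\qquad Q_2=\frac{R_{00}+R_{10}}{\max(R,1)}.$$
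Given $\cF$, the count $R$ is nonincreasing in the follow-up $p$-values, and every claimed feature has $P_{2j}\le Rb/R_1$. Apply (\ref{su}) with $c=b/R_1$ to each of the at most $R_1$ selected features in $I_{00}\cup I_{10}$. This gives
\begin{equation}\label{Q2}
E(Q_2\mid\cF)\le b .
\end{equation}
In \cite{HBB} this bound is used for $I_{10}$, and $I_{00}$ receives a separate term that is sensitive to dependence. By (\ref{Q2}), that term is not needed. If $I_{01}$ is empty we are done, so assume that it is not.

{\bf Item 1.} Fix $j\in I_{01}$ and condition on all $p$-values other than $P_{1j}$. By stability, $\cR_1$ is the same set $S$ for all values of $P_{1j}$ at which $j$ is selected. (If there are none, $j$ contributes nothing.) Let $R^{(j)}$ be the number of claims when the selected set is $S$ and $P_{1j}$ is replaced by zero. If $j$ is claimed, this replacement leaves $N(r)$ unchanged for $r\ge R$, so $R=R^{(j)}$ and $P_{1j}\le R^{(j)}a/m$. As $R^{(j)}$ is fixed by the conditioning, $j$ contributes at most $a/m$ to $EQ_1$. Hence $EQ_1\le\alpha$.

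{\bf Item 2.} If $R_{01}\ge1$, then $P_{(R_{01})}\le Ra/m$, so $W\le\alpha R/R_{01}$. This is the pathwise inequality of \cite{Su}:
\begin{equation}\label{link}
Q_1\le\alpha/W .
\end{equation}
Since $W$ is determined by $\cF$ and $\mathrm{FDP}\le1$, (\ref{Q2}) gives $E(\mathrm{FDP}\mid\cF)\le\min(1,b+\alpha/W)$. Therefore
$$\mathrm{FDR}\le b+\int_0^{1-b}\Pr(W<\alpha/c)\,dc\le\Psi(C\alpha,b).$$
Under PRDS, Simes' inequality $\Pr(W\le x)\le x$ holds \cite{BY}, so we may take $C=1$.

{\bf Item 3.} We argue as in \cite{BY}. Put $\ell_j=\max(1,\lceil mP_{1j}/a\rceil)$. If $j$ is claimed, then $\ell_j\le R\le k$ and $\ell_j\le\lceil tm/a\rceil$. So $j\in I_{01}$ contributes at most $\I(\ell_j\le\kappa)/\ell_j$ to $Q_1$. This is a nonincreasing function of $P_{1j}$. Its mean is thus at most its mean under the uniform law, which is at most $aH_\kappa/m$. Hence $EQ_1\le\alpha H_\kappa$.

For the last assertion, $f_{01}\le1-l_{00}$ gives $\alpha\le(1-c_2)q/L(q)$. All three bounds increase with $\alpha$, and by the definition of $L$ each is at most $q$ at this value. \hfill$\square$

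\section{Proof of Theorem \ref{lower}}
We use repeatedly that $N(r)\ge r$ implies $|\cA|\ge R\ge r$. The statement on equality follows from Theorem \ref{upper}.

{\bf Item 1.} Fix $0<y<\alpha_0+b$. Let $r,s,m\to\infty$ with $r/s\to0$ and $s/m\to0$, and put $t=ra/m$. Take $|I_{11}|=\lceil(1-y)r\rceil$, $|I_{10}|=s$ and $|I_{00}|=\lceil l_{00}m\rceil$. Let all non-null $p$-values be zero, and all null ones independent uniforms. Then $R_1/s\to1$ in probability. The contributions of $I_{11}$, $I_{01}$ and $I_{10}$ to $N(r)/r$ converge in probability to $1-y$, $\alpha_0$ and $b$, whose sum exceeds one. So, with probability tending to one, $|\cA|\ge r$ and $\mathrm{FDP}\ge1-|I_{11}|/r\to y$.

{\bf Items 2 and 3.} Put $\beta=b$ for item 2 and $\beta=(1-a)b$ for item 3. Fix $0<\epsilon<\beta/2$. As in \cite{Su}, we want the number of true claims to be the least favorable one for the observed null $p$-values. To achieve this monotonically, we prepare one group of features for each pattern of null $p$-values. As these $p$-values decrease, more groups are selected, and each new group is large enough to hide the signals in the earlier ones.

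{\em Step 1: the patterns.} Let $\Pi$ be a Poisson process of rate $\alpha_0$. The classical formula for ruin with zero initial capital \cite{Tak} states that
$$\Pr\Big(\sup_{x>0}\Pi(x)/x>c\Big)=\min(1,\alpha_0/c),\qquad c>0.$$
By (\ref{psi}), $E\min\{1,\beta+\sup_x\Pi(x)/x\}=\Psi(\alpha_0,\beta)$. By right continuity and monotone convergence, there is a finite set $G$ of positive rationals with
\begin{equation}\label{grid}
E\max_{x\in G}\min\{1,\beta+\Pi(x)/x\}\ge\Psi(\alpha_0,\beta)-\epsilon .
\end{equation}
Choose an integer $X\ge\max G$, and an integer $v$ such that every $vx$, $x\in G$, is an integer of size at least $\epsilon^{-3}$. List the vectors of $\{0,\dots,X\}^G$ in decreasing lexicographic order as $n_1,\dots,n_J$. Define
$$\mu_i=\max_{x\in G}\min\{1,\beta+n_i(x)/x\},$$
let $x_i$ attain the maximum, and put
$$r_i=vx_i,\qquad h_i=\lceil(1-\mu_i+2\epsilon)r_i\rceil,\qquad s_i=\Lambda^{J+1-i},$$
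where $\Lambda>vX$ is an integer. All limits below are taken with $m\to\infty$ first and $\Lambda\to\infty$ second.

{\em Step 2: the model.} For $i=1,\dots,J$, group $i$ consists of $h_i$ features of $I_{11}$, called signals, and $s_i$ features of $I_{10}$, called decoys. The set $I_{01}$ consists of $B$ blocks of $v$ features. The remaining features form $I_{00}$, and $B$ is as large as $f_{00}\ge l_{00}$ permits. Thus $Bva/m\to\alpha_0$.

Let $U_1,\dots,U_B$ and $U'_j$, $j\notin I_{01}$, be independent uniforms. All features in block $d$ have primary $p$-value $U_d$. Define the index $T$ by
$$n_T(x)=\min\big(X,\ \#\{d:U_d\le vxa/m\}\big),\qquad x\in G.$$
Set $P_{1j}=U'_j$ for $j\in I_{00}$, and $P_{1j}=U_j'\,\I(T>i)$ for $j$ in group $i$.

Raising a $U_d$ can only lower the counts, so $T$ is nondecreasing in every $U_d$. All primary $p$-values are therefore nondecreasing functions of independent variables, and each null $p$-value is one of these variables. It follows that the primary vector is PRDS on $I_{00}\cup I_{01}$.

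The follow-up $p$-values are generated independently. They are uniform on $(0,1)$ for nulls, zero in $I_{01}$, and uniform on $(0,\delta_i)$ for the signals of group $i$, where $\delta_i=\beta/(2s_i)$.

The block counts converge jointly in law to $(\Pi(x))_{x\in G}$. Truncating them at $X$ does not affect $\mu_T$, because $X/x\ge1$. Hence (\ref{grid}) gives
\begin{equation}\label{mu}
\lim E\mu_T\ge\Psi(\alpha_0,\beta)-\epsilon .
\end{equation}

{\em Step 3: the selected set.} For item 2 use the cut-off $t=vXa/m$. Under either rule, the groups $i\ge T$ are selected. Their total size is $s_T(1+o(1))$, uniformly in $T$. As $R_1\ge s_T>vX$, either rule also selects every feature with $P_{1j}\le r_Ta/m$. We claim that the event
$$\mathcal E=\{bs_T/R_1\ge\beta-\epsilon,\ \text{and no member of a group $i<T$ is selected}\}$$
has probability tending to one.

For the cut-off, the expected number of selected features outside the groups $i\ge T$ is at most $mt=vXa$. So $R_1/s_T\to1$ in probability.

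For BH, let $M(r)$ count the features whose variable $U_d$ or $U'_j$ is at most $ra/m$. The sequence $M(r)/r$, $1\le r\le m$, is a reverse martingale with mean $a$ and variance at most $va/r$. By Doob's inequality, $\max_{r\ge\Lambda}|M(r)/r-a|\to0$ in probability. Since $\Lambda\le R_1\le s_T(1+o(1))+M(R_1)$, we get $s_T/R_1\ge1-a-o_p(1)$.

This proves the first condition in $\mathcal E$ for both rules. When that condition holds, the selection threshold is $O(1/m)$ for fixed $\Lambda$. The group sizes do not depend on $m$, so a union bound gives the second condition.

{\em Step 4: the number of claims.} Condition on primary data in $\mathcal E$, and count the features that satisfy (\ref{thr}) at $r=r_T$.
\begin{itemize}
\item At least $vn_T(x_T)\ge(\mu_T-\beta)r_T$ features of $I_{01}$ do.
\item All $h_T$ signals of group $T$ do, since $b/R_1\ge\delta_T$.
\item The number of decoys of group $T$ that do is binomial, with mean $r_Tbs_T/R_1\in[(\beta-\epsilon)r_T,r_T]$. By Chebyshev's inequality it is at least $(\beta-2\epsilon)r_T$, except with probability at most $1/(\epsilon^2r_T)\le\epsilon$.
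\end{itemize}
These three counts sum to at least $r_T$. So, with probability at least $1-\epsilon-o(1)$, the set $\cA$ has size at least $r_T$ and contains no signal of a group $i<T$. On this event the share of $\cA$ taken by the signals of group $T$ is at most
\begin{equation}\label{share}
h_T/r_T\le1-\mu_T+3\epsilon .
\end{equation}

{\em Step 5: the remaining signals are hidden.} We may assume that $\cA$ is applied after a uniformly random relabeling of the features. Indeed, this preserves $\cR(a,b)\subseteq\cA\subseteq\cR_1$. The resulting FDR is an average of FDRs of the original procedure over relabeled models, all of which lie in the class considered.

Condition on $\cF$, and let $j$ be a signal in a group $i>T$. Let $\mathcal C$ consist of $j$ and the decoys of group $T$ whose follow-up $p$-values are below $\delta_i$. Given $\mathcal C$, its members have primary $p$-value zero and independent follow-up $p$-values, uniform on $(0,\delta_i)$. They are exchangeable, so
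$$E\left[\frac{\I(j\in\cA)}{\max(|\cA|,1)}\,\Big|\,\cF,\mathcal C\right]\le\frac1{|\mathcal C|}.$$
Now $|\mathcal C|-1$ is binomial with parameters $s_T$ and $\delta_i$. Thus
$$E(1/|\mathcal C|\mid\cF)\le\frac1{s_T\delta_i}\le\frac2{\beta\Lambda}.$$
The expected share of $\cA$ taken by all signals of groups $i>T$ is therefore at most $2\sum_ih_i/(\beta\Lambda)$, which tends to zero.

Together with Step 4 and (\ref{share}), this gives $\mathrm{FDR}\ge E\mu_T-4\epsilon-o(1)$. By (\ref{mu}), the supremum is at least $\Psi(\alpha_0,\beta)-5\epsilon$. Let $\epsilon\to0$. \hfill$\square$

\section{Proof of Proposition \ref{gauss}}
We use a weak common factor, as in the examples of Lei \cite{Lei} for BH. His one-sided example needs negative correlations, whose role is played here by selection.

Let $a=5/44$, $b=1/40$ and $\alpha_0=1/44$. For small $\epsilon,\lambda>0$, put $t=2a\epsilon^3$ and $\eta=\bar\Phi(2/\lambda)$, where $\bar\Phi=1-\Phi$ is the standard normal tail. Let $D,\xi_1,\dots,\xi_m$ be independent standard normals. Set $P_{1j}=\bar\Phi(Z_j)$ as follows, with group sizes rounded down, and select with cut-off $t$.
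\begin{center}
\begin{tabular}{clllc}
\hline
Row & Type & Size$/m$ & $Z_j$ & $P_{2j}$\\ \hline
1&$I_{10}$ & $\epsilon$ & $D+\bar\Phi^{-1}(t)-3/2$ & uniform\\
2&$I_{10}$ & $\epsilon^2$ & $\xi_j+m$ & uniform\\
3&$I_{11}$ & $\epsilon^3$ & $\xi_j+m$ & $b\epsilon/2$\\
4&$I_{11}$ & $\eta$ & $\xi_j+m$ & $0$\\
5&$I_{01}$ & $0.2-\epsilon-\epsilon^2-\epsilon^3-\eta$ & $\lambda D+\sqrt{1-\lambda^2}\,\xi_j$ & $0$\\
6&$I_{00}$ & the rest & $\xi_j$ & uniform\\ \hline
\end{tabular}
\end{center}
We let $m\to\infty$, then $\lambda\to0$, then $\epsilon\to0$, and apply the law of large numbers given $D=d$. The primary $p$-values in row 5 have conditional distribution function
$$F_d(u)=\bar\Phi\left(\frac{\bar\Phi^{-1}(u)-\lambda d}{\sqrt{1-\lambda^2}}\right).$$
For fixed $u$, $F_d(u)/u\to1$ as $\lambda\to0$. If $u$ is a fixed multiple of $\eta$, then $\bar\Phi^{-1}(u)=2/\lambda+O(\lambda)$, and Mills' ratio gives $F_d(u)/u\to e^{2d-2}$.

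Suppose $d<3/2$. Row 1 is not selected, and $R_1/(\epsilon^2m)\to1$. For $0<y<\alpha_0+b$, take $r=\lfloor\epsilon^3m/(1-y)\rfloor$. Then $ra/m\le t$, and eventually $rb/R_1>b\epsilon/2$. In the limit, rows 3, 5 and 2 contribute $1-y$, $\alpha_0$ and $b$ to $N(r)/r$. So $R\ge r$, and the limiting FDP is at least $y$.

Suppose $d>3/2$. Now $R_1\ge\epsilon m$, so row 3 is claimed only if $R\ge\epsilon^2m/2$. Its share of the claims is thus at most $2\epsilon$. For $0<y<\min(1,\alpha_0e^{2d-2})$, take $r=\lfloor\eta m/(1-y)\rfloor$. Then $ra/m\le t$ for small $\lambda$. In the limit, rows 4 and 5 contribute $1-y$ and $\alpha_0e^{2d-2}$ to $N(r)/r$. Again $R\ge r$, and the limiting FDP is at least $y$.

Put $d^*=1+\frac12\log44$. By Fatou's lemma, the iterated lower limit of the FDR is at least
$$(\alpha_0+b)\Phi(3/2)+\alpha_0\{\Phi(d^*-2)-\Phi(-1/2)\}+\bar\Phi(d^*).$$
The three terms exceed $0.0445$, $0.0114$ and $0.0019$, so their sum exceeds $0.057$. \hfill$\square$

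\section{Proofs of Theorems \ref{rate} and \ref{check}}
For the procedure of Theorem \ref{rate}, the number of claims is still nonincreasing in the follow-up $p$-values, so (\ref{Q2}) holds. Lemma \ref{anchor} below, with $\rho=R_1$ and $c=a/m$, shows that each $j\in I_{01}$ contributes at most $a/m$ to $EQ_1$. This proves Theorem \ref{rate}.

In Theorem \ref{check}, the FDP is at most $Q_2+Q_1\I(R^*\le KR)$, where $Q_1,Q_2$ refer to $\cR(a,b)$. By (\ref{Q2}), $EQ_2\le b$. Condition on all follow-up $p$-values. For each fixed selected set, the number of claims is nonincreasing in the primary $p$-values. The same is then true of the maximum $R^*$, and $R\le R^*$. Take $g$ from (\ref{gK}) and $c=a(1+\log K)/m$. If $0<R^*\le KR$, then $Ra/m=cR^*g(R/R^*)$. Lemma \ref{anchor} with $\rho=R^*$ bounds the contribution of each $j\in I_{01}$ by $c$. This proves Theorem \ref{check}. \hfill$\square$

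\begin{lemma}\label{anchor}
Let $P$, $j$ and $\rho$ be as in (\ref{su}). For every $c>0$ and every random variable $R$ with $0\le R\le\rho$,
$$E\left[\frac{\I\{P_j\le c\rho\,g(R/\rho)\}}{R};\ R>0\right]\le c .$$
\end{lemma}

{\bf Proof of Lemma \ref{anchor}.} For $0<u\le g(1)$, let $\gamma(u)=\min\{y:g(y)\ge u\}$ and $\phi(u)=1/\gamma(u)$. For $u>g(1)$, let $\phi(u)=0$. Then $\phi$ is nonincreasing. The map $\gamma$ sends Lebesgue measure on $(0,g(1)]$ to the measure $x\,\nu(dx)$, so $\int_0^\infty\phi(u)\,du=1$.

On $\{\rho>0\}$ put $Y=P_j/(c\rho)$, which is positive almost surely. If $Y\le g(R/\rho)$, then $R/\rho\ge\gamma(Y)$. So the variable in the lemma is at most $\phi(Y)/\rho$.

By (\ref{su}), the measure $\omega(A)=E[\I(Y\in A)/\rho;\ \rho>0]$ satisfies $\omega((0,u])\le cu$ for all $u>0$. Each set $\{\phi>z\}$ is empty or an interval with left endpoint zero. Integrating over $z$ gives $\int\phi\,d\omega\le c\int\phi(u)\,du=c$. \hfill$\square$

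\end{document}
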